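# Convergence of the PIKL effective dimension by monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed kernel learning (PIKL) estimates the effective dimension of a PDE-regularized regression problem from the spectrum of a finite Fourier matrix. Doumèche, Bach, Biau, and Boyer proved that this estimate converges as the number of modes grows, and that each eigenvalue converges as well. We give a short, self-contained proof of both statements. The computed eigenvalues lie below the exact ones, so their total error is a difference of two traces, and this difference tends to zero by monotone convergence. Neither convergence of eigenfunctions nor a perturbation inequality is needed. The argument also shows that the spectrum converges monotonically and in $\ell^1$.

## 1. Introduction

**Physics-informed kernel learning.** Suppose that a regression function on $\Omega\subseteq[-L,L]^d$ nearly solves a linear PDE $\mathscr D(f)=0$. Given observations $(X_i,Y_i)_{1\leqslant i\leqslant n}$, it can be estimated by minimizing

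$$
\frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2+\lambda_n\|f\|_{H^s_{\mathrm{per}}}^2+\mu_n\|\mathscr D(f)\|_{L^2(\Omega)}^2
$$

over a periodic Sobolev space. Doumèche et al. (2024a) identify this procedure with a kernel method. They bound its effective dimension, and hence its risk, through the eigenvalues of $C\mathscr O_nC$, where $\mathscr O_n$ inverts the penalty and $C$ is multiplication by $\mathbf 1_\Omega$.

**Approximating the effective dimension.** These eigenvalues are rarely explicit. Doumèche et al. (2024b) therefore keep only the frequencies up to $m$ and diagonalize a matrix $C_mM_m^{-1}C_m$. Their main result, Theorem 3.1, states that this approximation is consistent.

Their proof (Appendix C of the arXiv version) goes through five lemmas. The eigenvalues of $M_m^{-1}$ are first bounded and then shown to converge. An argument by contradiction gives the convergence of the eigenspaces, from which the norm convergence of $M_m^{-1}$ is assembled. Bounds on $C_m$ and $C$, a perturbation estimate, and dominated convergence finish the proof, with the summability of the spectrum imported from Doumèche et al. (2024a).

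The statement reappears in Doumèche (2025, Theorem 4.3.1), and we are not aware of a different proof. More recently, Doumèche (2026, Theorem 4.5) obtains bounds on the effective dimension that are uniform in $m$ for elliptic and hyperbolic equations, which is a separate question.

**Related spectral approximations.** The closest earlier argument is due to Santin and Schaback (2016, Sections 4 and 5). They observe that restricting a kernel to a subspace of its reproducing kernel Hilbert space (RKHS) is a Galerkin projection, that this lowers the eigenvalues, and that the lost trace bounds the eigenvalue errors. We borrow this mechanism. In the present notation, their setting corresponds to $CM_m^{-1}C$. Ebner et al. (2024, Theorem 3.1) consider instead the compression of a fixed covariance operator to finitely many basis functions of $L^2$, and deduce the convergence of its eigenvalues from Hilbert–Schmidt convergence. The PIKL matrix combines both truncations, which are orthogonal projections for two different inner products.

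**Contributions.** We show that the two truncations can be handled at once. In the Fourier expansion of the trace of $C_mM_m^{-1}C_m$, raising $m$ increases every term already present and adds new nonnegative terms. Together with one eigenvalue comparison, this yields both parts of the theorem. No result from the articles above is assumed. Beyond elementary Hilbert space theory, we use only the trace formula and the Courant–Fischer theorem, both stated in Appendix A.

## 2. The PIKL operators

Throughout, $\Omega\subseteq[-L,L]^d$ is measurable, and $s>d/2$, $\lambda_n>0$, and $\mu_n\geqslant0$ are fixed. The differential operator is $\mathscr D(f)=\sum_{|\alpha|\leqslant s}a_\alpha\partial^\alpha f$, with $a_\alpha\in L^\infty(\Omega,\mathbb R)$. This includes the constant coefficients of Doumèche et al. (2024b).

**Fourier approximation.** Write $L^2=L^2([-2L,2L]^d,\mathbb C)$, with inner product $\langle f,g\rangle=\int f\bar g$, norm $\|\cdot\|_2$, and orthonormal basis

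$$
\phi_k(x)=(4L)^{-d/2}e^{\frac{i\pi}{2L}\langle k,x\rangle},\qquad k\in\mathbb Z^d.
$$

Let $\Pi_m$ be the orthogonal projection of $L^2$ onto $H_m=\mathrm{Span}(\phi_k:\|k\|_\infty\leqslant m)$. The map $C(f)=\mathbf 1_\Omega f$ is also an orthogonal projection of $L^2$. As in Doumèche et al. (2024b, Appendix C.3), set $C_m=\Pi_mC\Pi_m$.

**The RKHS inner product.** The space $H^s_{\mathrm{per}}$ consists of the $f\in L^2$ for which

$$
\|f\|_{H^s_{\mathrm{per}}}^2=\sum_{k\in\mathbb Z^d}w_k|\langle f,\phi_k\rangle|^2<\infty,
\qquad w_k=1+\Big(\frac{\|k\|_2^2}{(2L)^d}\Big)^s.
$$

Any weights comparable to $1+\|k\|_2^{2s}$ would serve equally well. Since $s>d/2$, we have $\sum_kw_k^{-1}<\infty$. The penalty comes from the inner product

$$
\langle u,f\rangle_{\mathrm{RKHS}}=\lambda_n\langle u,f\rangle_{H^s_{\mathrm{per}}}+\mu_n\int_\Omega\mathscr D(u)\,\overline{\mathscr D(f)}.
$$

By Parseval's identity, $\mathscr D$ is bounded from $H^s_{\mathrm{per}}$ to $L^2(\Omega)$, so the RKHS norm is equivalent to the Sobolev norm. Hence $(H^s_{\mathrm{per}},\langle\cdot,\cdot\rangle_{\mathrm{RKHS}})$ is a Hilbert space, it embeds continuously in $L^2$, and $\bigcup_mH_m$ is dense in it.

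**Inverting the penalty.** The PIKL matrix $M_m$ is the positive definite operator on $H_m$ such that $\langle M_mu,f\rangle=\langle u,f\rangle_{\mathrm{RKHS}}$ for all $u,f\in H_m$. Its inverse is extended by zero on the $L^2$-orthogonal complement of $H_m$, so that $M_m^{-1}=\Pi_mM_m^{-1}\Pi_m$. For $g\in L^2$, the function $M_m^{-1}g\in H_m$ then satisfies

$$
\forall f\in H_m,\qquad\langle M_m^{-1}g,f\rangle_{\mathrm{RKHS}}=\langle \Pi_m g,f\rangle=\langle g,f\rangle. \tag{1}
$$

Likewise, the Riesz representation theorem provides a bounded operator $\mathscr O_n$ on $L^2$, with values in $H^s_{\mathrm{per}}$, such that

$$
\forall f\in H^s_{\mathrm{per}},\qquad\langle\mathscr O_ng,f\rangle_{\mathrm{RKHS}}=\langle g,f\rangle. \tag{2}
$$

Doumèche et al. (2024b) introduce $\mathscr O_n$ as the limit of $M_m^{-1}$ in operator norm. Part (c) below shows that this limit exists and that the two definitions agree. It has no other role in the proof.

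**Proposition 2.1 (Monotone approximation of $\mathscr O_n$).**

- (a) *For all $g\in L^2$, the sequence $\langle g,M_m^{-1}g\rangle$ is nonnegative, nondecreasing, and converges to $\langle g,\mathscr O_ng\rangle$.*
- (b) *One has $\operatorname{tr}\mathscr O_n\leqslant\lambda_n^{-1}\sum_kw_k^{-1}<\infty$. In particular, $\mathscr O_n$ is compact.*
- (c) *The operators $M_m^{-1}$ converge to $\mathscr O_n$ in operator norm.*

The proof is in Appendix B.1.

## 3. Measuring the truncation error with the trace

For a positive compact operator $T$, let $\sigma_1^\downarrow(T)\geqslant\sigma_2^\downarrow(T)\geqslant\cdots$ be its nonzero eigenvalues, repeated according to multiplicity and followed by zeros if there are finitely many. Sums over the spectrum $\sigma(T)$ count multiplicities, and $1/(1+\lambda^{-1})$ is read as $0$ at $\lambda=0$.

**Theorem 3.1 (Convergence of the effective dimension).** *Let $A_m=C_mM_m^{-1}C_m$ and $A=C\mathscr O_nC$. For each $j\geqslant1$, the eigenvalue $\sigma_j^\downarrow(A_m)$ is nondecreasing in $m$ and at most $\sigma_j^\downarrow(A)$. Moreover, $\operatorname{tr}A<\infty$ and*

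$$
\sum_{j\geqslant1}\big|\sigma_j^\downarrow(A)-\sigma_j^\downarrow(A_m)\big|=\operatorname{tr}A-\operatorname{tr}A_m\xrightarrow[m\to\infty]{}0. \tag{3}
$$

*Consequently:*

- (i) $\displaystyle\lim_{m\to\infty}\sum_{\lambda\in\sigma(C_mM_m^{-1}C_m)}\frac1{1+\lambda^{-1}}=\sum_{\lambda\in\sigma(C\mathscr O_nC)}\frac1{1+\lambda^{-1}}$;
- (ii) $\displaystyle\lim_{m\to\infty}\sigma_j^\downarrow(C_mM_m^{-1}C_m)=\sigma_j^\downarrow(C\mathscr O_nC)$ *for every $j\geqslant1$.*

Statements (i) and (ii) are Theorem 3.1 of Doumèche et al. (2024b). The proof is in Appendix B.2.

**Comparison with the original proof.** The original proof already contains an eigenvalue comparison, $\sigma_j^\downarrow(A_m)\leqslant\sigma_j^\downarrow(\mathscr O_n)$, which serves to dominate the series in (i). We compare $A_m$ with its actual limit $A$. All the errors then have the same sign, so it is enough to show that a single sequence of numbers, $\operatorname{tr}A_m$, has the right limit. This removes the convergence analysis of the eigenvalues and eigenspaces of $M_m^{-1}$, the norm estimate for $A_m-A$, and the perturbation step.

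**Remark 3.2 (A closer approximation).** Let $B_m=CM_m^{-1}C$. Writing $B_m=XX^\star$ with $X=CM_m^{-1/2}$ shows that $B_m$ has the same nonzero eigenvalues as the matrix $X^\star X=M_m^{-1/2}C_mM_m^{-1/2}$. We have $A_m=\Pi_mB_m\Pi_m$, and $A-B_m$ is positive by Proposition 2.1(a). Lemma A.3 therefore gives

$$
\sigma_j^\downarrow(C_mM_m^{-1}C_m)\leqslant\sigma_j^\downarrow(M_m^{-1/2}C_mM_m^{-1/2})\leqslant\sigma_j^\downarrow(C\mathscr O_nC).
$$

The middle matrix is the usual Galerkin approximation. It is built from the same $C_m$ and $M_m$, and is at least as accurate for every $j$ and $m$.

## 4. Conclusion and future directions

**Conclusion.** The consistency of the PIKL effective dimension follows from one eigenvalue inequality and one monotone limit, with no regularity of $\partial\Omega$ and no ellipticity of $\mathscr D$. The computed value always approaches its limit from below.

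**Rates in $m$.** The argument gives no rate, and it keeps $\lambda_n$ and $\mu_n$ fixed, as does the original theorem. By (3), any bound on $\operatorname{tr}A-\operatorname{tr}A_m$ for a given domain and PDE would give a rate in both (i) and (ii).

## Appendix A. Fundamentals of positive operators

A bounded operator $T$ on the complex space $L^2$ is *positive* if $\langle g,Tg\rangle\geqslant0$ for all $g$. Such an operator is Hermitian. We write $S\preceq T$ when $T-S$ is positive. The *trace* of a positive operator is $\operatorname{tr}T=\sum_{k\in\mathbb Z^d}\langle\phi_k,T\phi_k\rangle\in[0,\infty]$.

**Theorem A.1 (Trace formula)** (e.g., Reed and Simon, 1980, Sections VI.5 and VI.6). *A positive operator with finite trace is compact. A positive compact operator $T$ satisfies $\operatorname{tr}T=\sum_{j\geqslant1}\sigma_j^\downarrow(T)$, and its operator norm is $\sigma_1^\downarrow(T)$.*

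**Theorem A.2 (Courant–Fischer)** (e.g., Lax, 2002, Chapter 28). *If $T$ is positive and compact, then*

$$
\sigma_j^\downarrow(T)=\max_{\substack{E\subseteq L^2\\ \dim E=j}}\ \min_{\substack{g\in E\\ \|g\|_2=1}}\langle g,Tg\rangle.
$$

We use Theorem A.2 only through the following standard consequence.

**Lemma A.3 (Eigenvalue comparison).** *Let $S$ and $T$ be positive compact operators, and let $P$ be an orthogonal projection. If $S\preceq PTP$, then $\sigma_j^\downarrow(S)\leqslant\sigma_j^\downarrow(T)$ for all $j$.*

**Proof.** We may assume that $t=\sigma_j^\downarrow(S)>0$. Let $E$ attain the maximum in Theorem A.2 for $S$. For $g\in E$,

$$
\langle Pg,TPg\rangle\geqslant\langle g,Sg\rangle\geqslant t\|g\|_2^2\geqslant t\|Pg\|_2^2.
$$

In particular, $Pg=0$ forces $g=0$, so $\dim PE=j$. Using the subspace $PE$ in Theorem A.2 for $T$ gives $\sigma_j^\downarrow(T)\geqslant t$. ∎

## Appendix B. Theoretical results

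### B.1 Proof of Proposition 2.1

(a) Let $u=\mathscr O_ng$ and $u_m=M_m^{-1}g$. By (1) and (2), $u-u_m$ is RKHS-orthogonal to $H_m$. Thus $u_m$ is the RKHS-orthogonal projection of $u$ onto $H_m$ (this is the classical Galerkin orthogonality). Since the spaces $H_m$ are nested with dense union, $\|u_m\|_{\mathrm{RKHS}}$ increases to $\|u\|_{\mathrm{RKHS}}$. Taking $f=u_m$ in (1) and $f=u$ in (2), we obtain

$$
\langle g,M_m^{-1}g\rangle=\|u_m\|_{\mathrm{RKHS}}^2\ \uparrow\ \|u\|_{\mathrm{RKHS}}^2=\langle g,\mathscr O_ng\rangle.
$$

(b) Take $g=\phi_k$ above and set $t_k=\langle\phi_k,\mathscr O_n\phi_k\rangle\geqslant0$. Keeping only the $k$-th term of the Sobolev norm gives

$$
t_k=\|\mathscr O_n\phi_k\|_{\mathrm{RKHS}}^2\geqslant\lambda_nw_k|\langle\mathscr O_n\phi_k,\phi_k\rangle|^2=\lambda_nw_kt_k^2.
$$

Hence $t_k\leqslant(\lambda_nw_k)^{-1}$, and summing over $k$ proves the bound. Compactness follows from Theorem A.1.

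(c) By (a), the operator $\mathscr O_n-M_m^{-1}$ is positive. By Theorem A.1, its norm is at most $\operatorname{tr}\mathscr O_n-\operatorname{tr}M_m^{-1}$, which tends to zero by (a), (b), and monotone convergence. ∎

### B.2 Proof of Theorem 3.1

The operators $A_m$ and $A$ are positive and compact by Proposition 2.1(a) and (b). Since $\Pi_mM_m^{-1}\Pi_m=M_m^{-1}$, we have

$$
A_m=\Pi_m\,CM_m^{-1}C\,\Pi_m. \tag{4}
$$

**The eigenvalues are ordered.** Proposition 2.1(a) gives $M_m^{-1}\preceq M_{m+1}^{-1}\preceq\mathscr O_n$. Together with (4) and $\Pi_m\Pi_{m+1}=\Pi_m$, this yields $A_m\preceq\Pi_mA_{m+1}\Pi_m$ and $A_m\preceq\Pi_mA\Pi_m$ for every $m$. Applying Lemma A.3 to these inequalities and to $A=C\mathscr O_nC$, we get

$$
\sigma_j^\downarrow(A_m)\leqslant\sigma_j^\downarrow(A_{m+1})\leqslant\sigma_j^\downarrow(A)\leqslant\sigma_j^\downarrow(\mathscr O_n). \tag{5}
$$

In particular, $\operatorname{tr}A\leqslant\operatorname{tr}\mathscr O_n<\infty$.

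**The traces converge.** By (4), Proposition 2.1(a) with $g=C\phi_k$, and monotone convergence,

$$
\operatorname{tr}A_m=\sum_{k\in\mathbb Z^d}\mathbf 1_{\|k\|_\infty\leqslant m}\,\langle C\phi_k,M_m^{-1}C\phi_k\rangle\ \uparrow\ \sum_{k\in\mathbb Z^d}\langle C\phi_k,\mathscr O_nC\phi_k\rangle=\operatorname{tr}A. \tag{6}
$$

**Conclusion.** By (5), the differences $\sigma_j^\downarrow(A)-\sigma_j^\downarrow(A_m)$ are nonnegative. By Theorem A.1, their sum is $\operatorname{tr}A-\operatorname{tr}A_m$, which tends to zero by (6). This proves (3), and hence (ii).

Finally, $x\mapsto x/(1+x)$ is increasing and $1$-Lipschitz on $[0,\infty)$, and vanishes at $0$. Both sums in (i) are therefore finite, and

$$
0\leqslant\sum_{\lambda\in\sigma(A)}\frac1{1+\lambda^{-1}}-\sum_{\lambda\in\sigma(A_m)}\frac1{1+\lambda^{-1}}\leqslant\operatorname{tr}A-\operatorname{tr}A_m\xrightarrow[m\to\infty]{}0.
$$

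This proves (i). ∎

## References

N. Doumèche. Physics-informed machine learning: A mathematical framework with applications to time series forecasting. *arXiv:2507.08906*, 2025.

N. Doumèche. Minimax rates for imperfect physics-informed regression. *arXiv:2610.29532*, 2026.

N. Doumèche, F. Bach, G. Biau, and C. Boyer. Physics-informed machine learning as a kernel method. In *Proceedings of the Thirty Seventh Conference on Learning Theory*, PMLR 247:1399–1450, 2024a.

N. Doumèche, F. Bach, G. Biau, and C. Boyer. Physics-informed kernel learning. *arXiv:2409.13786*, 2024b. Published in *Journal of Machine Learning Research*, 26(124):1–39, 2025. Numbering refers to the arXiv version of September 2024.

B. Ebner, M. D. Jiménez-Gamero, and B. Milošević. Eigenvalues approximation of integral covariance operators with applications to weighted $L^2$ statistics. *arXiv:2408.08064*, 2024.

P. D. Lax. *Functional Analysis*. Wiley, New York, 2002.

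M. Reed and B. Simon. *Methods of Modern Mathematical Physics I: Functional Analysis*. Academic Press, New York, revised edition, 1980.

G. Santin and R. Schaback. Approximation of eigenfunctions in kernel-based spaces. *Advances in Computational Mathematics*, 42:973–993, 2016. Numbering refers to *arXiv:1411.7656*.
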